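# A Short Proof and a Correction for SVRG with Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main convergence theorem for SVRG with sufficient decrease (SVRG-SD), due to Shang et al. (AISTATS 2018). We give a one-page proof of a stronger inequality, which needs no auxiliary constants. It applies to the published algorithm on smooth problems. It applies to every convex regularizer once the algorithm rescales the output of the proximal step instead of its input. Some restriction or change is unavoidable, because a two-dimensional Lasso problem shows that the theorem as printed is false, even with the recommended parameters. We also derive rates for strongly convex and non-strongly convex objectives, with constants at least as good as the published ones.

## 1 Introduction

Variance reduced methods such as SVRG [3], Prox-SVRG [4] and SAGA [5] minimize strongly convex (SC) finite sums at a linear rate, and several later methods add momentum to them [6, 7, 8]. SVRG-SD, proposed by Shang et al. [1, 2], also multiplies each iterate by a scalar chosen to lower the objective. Its main guarantee, Theorem 1 of [1], bounds the progress of one epoch, and the SC and non-SC rates in [1] are deduced from it. We know of no proof other than the one in [1] and its earlier version [2].

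**Challenges and Main Contributions.** That proof bounds the variance by the objective gap at the current iterate. It then introduces four sequences of auxiliary constants to move this gap to the other side of the inequality, and one step of this bookkeeping is invalid. We cancel the troublesome part of the variance against the slack in the convexity inequality, so the bookkeeping disappears. Our results are as follows.

- We prove the epoch inequality of [1] over its whole parameter range, with its trajectory-dependent constant $\widehat\beta$ replaced by the most favorable value it can take (Theorem 1). The only result we quote is the textbook inequality (2).
- The proof covers the unchanged algorithm on smooth problems. It covers all convex regularizers after a change of one line, or without any change under a condition that [1] uses tacitly. A short supplement handles ridge regression (Proposition 1).
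- We do not prove the printed statement for the unchanged algorithm with an arbitrary non-smooth regularizer, because that statement is false (Proposition 2).

## 2 Preliminary and Related Work

### 2.1 Notations

We consider the problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $r:\mathbb R^d\to\mathbb R$ is convex. We fix a minimizer $x^*$ and write $\Delta(x)=F(x)-F(x^*)$. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** (used only in Corollary 1). $F$ is $\mu$-strongly convex. In particular, $\frac\mu2\|x-x^*\|^2\le\Delta(x)$.

A convex function $h$ with an $L$-Lipschitz gradient satisfies, for all $x,y$ [9, Theorem 2.1.5],
$$\frac1{2L}\|\nabla h(x)-\nabla h(y)\|^2\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2}$$
We write $B(x,y)$ for the middle expression when $h=f$.

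### 2.2 Earlier Analyses

The ingredients of our proof are known.

- The auxiliary sequence $z_k$, the comparison point $w$ and the use of Young's inequality are as in [1]. They are standard for accelerated methods [10], and a similar sequence is used for the heavy-ball method in [11].
- Paying for the variance with the convexity slack at $x^*$ is the device of Defazio, Bach and Lacoste-Julien [5, Lemmas 1–3]. Katyusha [7] and Driggs et al. [8] use the slack at other points.
- Replacing the proximal point in a momentum step by a point with no larger objective value is the idea behind monotone FISTA [12].

The analysis of Prox-SVRG in [4], and its recent short exposition [13], bound the variance by the gap at the current iterate. This works there because that iterate is the previous proximal output, which is no longer true once momentum is added.

## 3 SVRG with Sufficient Decrease

### 3.1 The Algorithm

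Fix $\alpha>1$, $\sigma\in(0,1]$ and $\delta\ge0$, and put
$$\eta=\frac1{L\alpha},\qquad q=\frac2{\alpha-1},\qquad\zeta=\frac{\delta\eta}{1-L\eta}.$$
Epoch $s$ has a snapshot $\widetilde x^{s-1}$ and starting points $x_0,\widehat x_0$. We usually omit the superscript $s$ on inner iterates. For $k=1,\dots,m$, the method draws $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past, and computes
$$
\begin{aligned}
p_k&=\nabla f_{i_k}(x_{k-1})-\nabla f_{i_k}(\widetilde x^{s-1}),\qquad v_k=p_k+\nabla f(\widetilde x^{s-1}),\\
y_k&=\arg\min_y\Big\{r(y)+\langle v_k,y-x_{k-1}\rangle+\tfrac{L\alpha}2\|y-x_{k-1}\|^2\Big\},\\
\widehat x_k&=\theta_ku_k,\qquad\theta_k\in\arg\min_{\theta\in\mathbb R}\Big\{F(\theta u_k)+\tfrac\zeta2(1-\theta)^2\|p_k\|^2\Big\},\\
x_k&=y_k+(1-\sigma)(\widehat x_k-\widehat x_{k-1}).
\end{aligned}\tag{3}
$$
The next snapshot is $\widetilde x^s=\frac1m\sum_{k=1}^m\widehat x_k$. We distinguish two choices of the point that is rescaled:

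- the **published rule** $u_k=x_{k-1}$, which gives SVRG-SD as defined in [1];
- the **corrected rule** $u_k=y_k$.

The two rules have the same cost, and the closed forms for $\theta_k$ in [1] serve for both. With $\theta_k\equiv1$, the corrected rule gives the inner iteration of Nitanda [6] with batch size one.

All we need from $\theta_k$ is
$$F(\widehat x_k)\le F(u_k),\tag{4}$$
which follows by comparison with $\theta=1$. Hence the rescaling may be skipped at any step, as in the partial variant of [1].

Finally, define $z_k=[x_k-(1-\sigma)\widehat x_k]/\sigma$ for $0\le k\le m$. The last line of (3) gives
$$\sigma z_{k-1}=x_{k-1}-(1-\sigma)\widehat x_{k-1},\qquad\sigma z_k=y_k-(1-\sigma)\widehat x_{k-1}.\tag{5}$$

### 3.2 The Published Bound

Theorem 1 of [1] asserts that, under Assumption 1 and for $q<\sigma$, the published rule satisfies
$$(\sigma-q+\widehat\beta)\,\mathbb E\Delta(\widetilde x^s)\le\Big(\frac{1-\sigma}m+q\Big)\mathbb E\Delta(\widetilde x^{s-1})+\frac{L\alpha\sigma^2}{2m}\mathbb E\big[\|x^*-z_0\|^2-\|x^*-z_m\|^2\big],\tag{6}$$
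with $\widehat\beta\ge0$. We follow the proof in [1] on two points. It takes $\widehat x_0=\widetilde x^{s-1}$, and it uses $z_m$ as defined above (the statement has $\widehat x_{m-1}$ for $\widehat x_m$).

The constant $\widehat\beta$ is built from
$$\alpha_k=\frac{\mathbb E\Delta(y_k)}{\mathbb E\Delta(x_{k-1})},\qquad\beta_k=\min\Big\{\frac1{\alpha_k},(\theta_k-1)^2\Big\},\qquad c_k=\frac{\alpha_k-q}{1-q\overline\beta_k},$$
where $\overline\beta_k$ is a weighted mean of the random variable $\beta_k$, taken in [1] to be less than $1/q$. Then $\widehat\beta$ is the minimum over epochs of a weighted mean of the quantities $qc_k\beta_k$. Since $\alpha_k\overline\beta_k\le1$, we have $c_k\le\alpha_k$, and so $c_k\beta_k\le1$. Therefore
$$\widehat\beta\le q.\tag{7}$$
It thus suffices to prove (6) with the coefficient $\sigma$ on the left.

The invalid step is in the summation over $k$ in [1, Appendix A]. There $c_k-(1-\sigma)$ is equated with $\sigma-q+qc_k\overline\beta_k$, although the two differ by $\alpha_k-1$. The argument therefore tacitly assumes $\alpha_k=1$, that is, $\mathbb EF(y_k)=\mathbb EF(x_{k-1})$.

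## 4 Convergence Analysis

### 4.1 Convergence Property for SC Problems

Our main result is the following inequality for one epoch. It does not require strong convexity.

**Theorem 1.** *Let Assumption 1 hold and let $q\le\sigma\le1$. Let epoch $s$ start from $\widehat x_0=\widetilde x^{s-1}$ and any $x_0$ determined by the past. Suppose that one of the following holds:*

- *(a) $r\equiv0$, and $\mathbb EF(\widehat x_k)\le\mathbb EF(x_{k-1})$ for $1\le k\le m$;*
- *(b) $r$ is any convex function, and $\mathbb EF(\widehat x_k)\le\mathbb EF(y_k)$ for $1\le k\le m$.*

*Then*
$$\sigma\,\mathbb E\Delta(\widetilde x^s)\le\Big(\frac{1-\sigma}m+q\Big)\mathbb E\Delta(\widetilde x^{s-1})+\frac{L\alpha\sigma^2}{2m}\mathbb E\big[\|x^*-z_0\|^2-\|x^*-z_m\|^2\big].\tag{8}$$
*In particular, (6) holds, by (7).*

The proof is in Appendix A. By (4), the theorem applies in three situations:

1. the published rule with $r\equiv0$, by (a);
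2. the corrected rule with any convex $r$, by (b);
3. the published rule with any convex $r$ when all $\alpha_k\ge1$, by (b). This includes the case tacitly assumed in [1].

**Corollary 1 (SC).** *In the setting of Theorem 1, let Assumption 2 hold, and start every epoch from $x_0=\widehat x_0=\widetilde x^{s-1}$, as in [1]. Then $\mathbb E\Delta(\widetilde x^S)\le\rho^S\Delta(\widetilde x^0)$, where*
$$\rho=\frac q\sigma+\frac{1-\sigma}{\sigma m}+\frac{L\alpha\sigma}{\mu m}.$$

For $\alpha=19$ and $\sigma=1/2$ this gives $\rho=\frac29+\frac1m+\frac{19L}{2\mu m}$. This is the rate of [1, Corollary 1] at the best possible value $\widehat\beta=1/9$.

### 4.2 Convergence Property for Non-SC Problems

The non-SC argument in [1] uses both $\widehat x_0^s=\widetilde x^{s-1}$ and $z_0^s=z_m^{s-1}$. The restart prescribed there, $x_0^s=\widehat x_0^s=z_m^{s-1}$, provides only the second identity. We use instead
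$$\widehat x_0^s=\widetilde x^{s-1},\qquad x_0^s=\sigma z_m^{s-1}+(1-\sigma)\widetilde x^{s-1},\qquad z_m^0:=\widetilde x^0,\tag{9}$$
which provides both.

**Corollary 2 (Non-SC).** *In the setting of Theorem 1, use the restart (9) with $\alpha=19$, $\sigma=1/2$ and $m\ge9$. Then $\overline x=\frac1S\sum_{s=1}^S\widetilde x^s$ satisfies*
$$\mathbb E\Delta(\overline x)\le\frac{57L}{8mS}\|x^*-\widetilde x^0\|^2+\Big(\frac3{2mS}+\frac1{3S}\Big)\Delta(\widetilde x^0).$$

All three constants are smaller than those of [1, Theorem 2] for every $\widehat\beta\in[0,1/9]$. Both corollaries are proved in Appendix B.

## 5 Extensions and Limitations

### 5.1 Smooth Regularizers

A smooth regularizer can always be moved into the $f_i$, and case (a) then applies with the resulting $L$. If its curvature is moderate, it can also stay in the proximal step, with no change in the constants.

**Proposition 1.** *In case (a) of Theorem 1, the condition $r\equiv0$ can be replaced by the condition that $\nabla r$ is $\ell$-Lipschitz with $0<\ell\le\sigma L/(1+\sigma)$.*

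The proof is in Appendix C. For $\sigma=1/2$, this covers the published algorithm on ridge regression with regularization parameter up to $L/3$, and hence all the ridge problems considered in [1].

### 5.2 A Counterexample for Lasso

For non-smooth $r$, momentum can carry an iterate across a kink, where the objective is large. The published rule may then respond by sending the iterate to the origin.

**Proposition 2.** *Let $0<\varepsilon\le1/10$, $\lambda=\varepsilon^{-3}$ and $b=(\lambda+1,\lambda-18\varepsilon)$. On $\mathbb R^2$, take $n=1$ and*
$$f(x)=\tfrac12\|x-b\|^2,\qquad r(x)=\lambda\|x\|_1,$$
*so that $L=\mu=1$. Run one epoch of the published rule with $\alpha=19$, $\sigma=1/2$, $\delta=0.1$ and any $m\ge2$, from $x_0=\widehat x_0=\widetilde x^0=(1,\varepsilon)$. Then*
$$\Delta(\widetilde x^0)=18.5\,\varepsilon^2,\qquad\|x^*-z_0\|^2=\varepsilon^2,\qquad\text{but}\qquad\Delta(\widetilde x^1)\ge\frac1{3m^2}.$$

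The proof is in Appendix D. Take $\varepsilon=1/(10m)$ and $S=1$. For any $\widehat\beta\ge-1/72$, and for either reading of $z_m$, inequality (6) would give
$$\Delta(\widetilde x^1)\le\frac83\Big(\frac{13}{36}\cdot18.5+\frac{19}{16}\Big)\varepsilon^2<21\varepsilon^2<\frac1{3m^2}.$$
So Theorem 1 of [1] is false as stated.

Dropping the assertion $\widehat\beta\ge0$ does not save it. In this run $|\theta_k-1|\le1$, so $\beta_k,\overline\beta_k\le1$ and $c_k\ge-1/8$, whence $\widehat\beta\ge-1/72$. Corollary 1 of [1] fails as well: the gap increases, although the rate claimed there is below $1$ for $m\ge20$.

## 6 Conclusions & Future Work

The epoch inequality for SVRG-SD follows from one proximal inequality and one cancellation. The rescaling enters only through (4), so these bounds do not explain the speedups observed in [1]. For non-smooth problems, rescaling the proximal output restores the guarantee at no extra cost.

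We leave two questions open. One is whether the published rule satisfies a weaker guarantee for Lasso, with constants depending on $\lambda$. The other is whether the published non-SC restart attains the rate $O(1/S)$ on smooth problems.

---

# Supplementary Materials

## Appendix A: Proof of Theorem 1

Write $\widetilde x=\widetilde x^{s-1}$ and $D_k=\frac{L\alpha\sigma^2}2\|z_k-x^*\|^2$. Fix $k$, abbreviate $(x,y,v,i)=(x_{k-1},y_k,v_k,i_k)$, and set
$$w=\sigma x^*+(1-\sigma)\widehat x_{k-1},\qquad\overline r=\sigma r(x^*)+(1-\sigma)r(\widehat x_{k-1})\ge r(w).$$
By (5), $D_{k-1}=\frac{L\alpha}2\|x-w\|^2$ and $D_k=\frac{L\alpha}2\|y-w\|^2$.

**The proximal step.** In (3), $y$ minimizes an $L\alpha$-strongly convex function. Comparing its values at $y$ and $w$ gives
$$r(y)+\langle v,y-x\rangle+\tfrac{L\alpha}2\|y-x\|^2+D_k\le\overline r+\langle v,w-x\rangle+D_{k-1}.$$
Let $(u,g)=(x,\nabla f(x^*))$ in case (a), and $(u,g)=(y,\nabla f(x))$ in case (b). Then
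$$F(u)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2+r(y).$$
In case (a) this is trivial, since $r\equiv0$ and $g=0$. In case (b) it is the upper bound in (2). We add the two inequalities and use Young's inequality in the form
$$\langle g-v,y-x\rangle-\tfrac{L(\alpha-1)}2\|y-x\|^2\le\tfrac q{4L}\|v-g\|^2.$$
The result is
$$F(u)+D_k-D_{k-1}\le f(x)+\langle v,w-x\rangle+\overline r+\frac q{4L}\|v-g\|^2.\tag{10}$$

**The cancellation.** Let $\mathbb E_k$ denote expectation over $i$ given the past, which determines $x$, $w$ and $\widetilde x$. Since $\mathbb E_kv=\nabla f(x)$ and $B(\widehat x_{k-1},x)\ge0$,
$$\mathbb E_k\big[f(x)+\langle v,w-x\rangle+\overline r\big]\le\sigma F(x^*)+(1-\sigma)F(\widehat x_{k-1})-\sigma B(x^*,x).\tag{11}$$

Put $P=\nabla f_i(x)-\nabla f_i(x^*)$ and $Q=\nabla f_i(\widetilde x)-\nabla f_i(x^*)$. Then
$$v-\nabla f(x^*)=P-(Q-\mathbb E_kQ),\qquad v-\nabla f(x)=(P-\mathbb E_kP)-(Q-\mathbb E_kQ).$$
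Centering does not increase a second moment. Hence, for either choice of $g$, the lower bound in (2) applied to each $f_i$ gives
$$\mathbb E_k\|v-g\|^2\le2\mathbb E_k\|P\|^2+2\mathbb E_k\|Q\|^2\le4L\big[B(x^*,x)+B(\widetilde x,x^*)\big].\tag{12}$$
Moreover $B(\widetilde x,x^*)\le\Delta(\widetilde x)$, because $-\nabla f(x^*)\in\partial r(x^*)$.

Now take $\mathbb E_k$ in (10) and insert (11) and (12). The term $B(x^*,x)\ge0$ receives the coefficient $q-\sigma\le0$ and can be dropped:
$$\mathbb E_k[\Delta(u)+D_k]\le D_{k-1}+(1-\sigma)\Delta(\widehat x_{k-1})+q\Delta(\widetilde x).\tag{13}$$

**The summation.** By hypothesis, $\mathbb E\Delta(\widehat x_k)\le\mathbb E\Delta(u)$. Take full expectations in (13), sum over $k=1,\dots,m$, and discard $(1-\sigma)\mathbb E\Delta(\widehat x_m)\ge0$ on the left:
$$\sigma\sum_{k=1}^m\mathbb E\Delta(\widehat x_k)\le(1-\sigma)\mathbb E\Delta(\widehat x_0)+qm\,\mathbb E\Delta(\widetilde x)+\mathbb E[D_0-D_m].$$
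By convexity, the left side is at least $\sigma m\,\mathbb E\Delta(\widetilde x^s)$. Since $\widehat x_0=\widetilde x$, dividing by $m$ gives (8). ∎

## Appendix B: Proofs of Corollaries 1 and 2

For Corollary 1, we have $z_0=\widetilde x^{s-1}$, so $\|x^*-z_0\|^2\le\frac2\mu\Delta(\widetilde x^{s-1})$. Thus (8) gives $\mathbb E\Delta(\widetilde x^s)\le\rho\,\mathbb E\Delta(\widetilde x^{s-1})$, and we iterate. ∎

For Corollary 2, the restart (9) gives $z_0^s=z_m^{s-1}$, so the distances in (8) telescope over $s$. With $q=1/9$ and $\sigma=1/2$, we obtain
$$\Big(\frac12-\frac19-\frac1{2m}\Big)\sum_{s=1}^S\mathbb E\Delta(\widetilde x^s)\le\Big(\frac1{2m}+\frac19\Big)\Delta(\widetilde x^0)+\frac{19L}{8m}\|x^*-\widetilde x^0\|^2.$$
For $m\ge9$ the first factor is at least $1/3$. By convexity, the sum is at least $S\,\mathbb E\Delta(\overline x)$. ∎

## Appendix C: Proof of Proposition 1

We keep the notation of Appendix A, with $u=x$ and $g=\nabla f(x^*)$. The condition $r\equiv0$ was used only to obtain (10), so it suffices to prove (10) again.

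Let $R=\nabla r(y)-\nabla r(x^*)$ and $G=v+\nabla r(y)$. The optimality of $x^*$ gives $G=(v-g)+R$, and that of $y$ gives $y=x-\eta G$. Expanding the square and applying (2) to $r$, we find
$$
\begin{aligned}
D_k-D_{k-1}&=\langle G,w-x\rangle+\tfrac\eta2\|G\|^2,\\
r(x)&\le r(y)+\langle\nabla r(y),x-y\rangle+\tfrac{\ell\eta^2}2\|G\|^2,\\
r(y)+\langle\nabla r(y),w-y\rangle&\le\overline r-\tfrac\sigma{2\ell}\|R\|^2.
\end{aligned}
$$
Their sum is
$$r(x)+D_k-D_{k-1}\le\overline r+\langle v,w-x\rangle+\tfrac{\eta(1+\ell\eta)}2\|G\|^2-\tfrac\sigma{2\ell}\|R\|^2.$$
The hypothesis on $\ell$ says that $L\alpha-\ell\ge L(\alpha-1)+\ell/\sigma$. Together with the Cauchy–Schwarz inequality, this gives
$$\eta(1+\ell\eta)\|G\|^2\le\frac{\|G\|^2}{L\alpha-\ell}\le\frac{\|v-g\|^2}{L(\alpha-1)}+\frac\sigma\ell\|R\|^2.$$
Substituting this bound and adding $f(x)$ to both sides yields (10). ∎

## Appendix D: Proof of Proposition 2

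The run is deterministic, with $\eta=1/19$, $\zeta=1/180$ and $p_k=x_{k-1}-(1,\varepsilon)$. Expanding $F$ shows that $x^*=(1,0)$ and
$$\Delta(a,t)=\tfrac12(a-1)^2+\tfrac12t^2+18\varepsilon t+\lambda(|a|-a)+\lambda(|t|-t)\ge\tfrac12(a-1)^2.$$
This gives the two initial values. We record two facts about a step from $x_{k-1}=(a,t)$.

**(i)** If $a\ge0$ and $|t|\le\varepsilon$, then $y_k=\big(1+\frac{18}{19}(a-1),0\big)$. Indeed, $y_k$ is obtained by soft thresholding $(18x_{k-1}+b)/19$ at level $\lambda/19$.

**(ii)** If $0\le a\le1$ and $-\varepsilon\le t\le-\varepsilon^3$, then $\theta_k=0$. Indeed, the convex function of $\theta$ in (3) has left derivative $-a+18\varepsilon t-2\lambda a-\zeta\|p_k\|^2<0$ at zero. Its right derivative there is
$$-a+18\varepsilon t+2\lambda|t|-\zeta\|p_k\|^2\ge-1-0.18+2-\tfrac1{90}>0.$$

**The first three steps.** Since $p_1=0$, minimizing $\Delta(\theta,\theta\varepsilon)$ gives $\theta_1=1-2\gamma$, where $\gamma=\frac{19\varepsilon^2}{2(1+\varepsilon^2)}\in[9\varepsilon^2,\frac1{10}]$. Facts (i) and (ii) then give
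$$
\begin{aligned}
\widehat x_1&=(1-2\gamma)(1,\varepsilon),&x_1&=(1-\gamma,\,-\gamma\varepsilon),\\
\widehat x_2&=0,&x_2&=\big(\tfrac12+\tfrac\gamma{19},\,-(\tfrac12-\gamma)\varepsilon\big),\\
\widehat x_3&=0,&x_3&=(1+e_3,\,0),
\end{aligned}
$$
where $e_3=\frac{18}{19}\big(\frac\gamma{19}-\frac12\big)\in[-\frac12,-\frac25]$.

**The remaining steps.** We show by induction that, for $k\ge3$,
$$x_k=(1+e_k,0),\qquad\widehat x_k=(1+\widehat e_k,0),\qquad|e_k|\le\tfrac12(0.96)^{k-3}.$$
This holds for $k=3$, with $\widehat e_3=-1$. Let $k\ge4$. In the variable $\widehat e=\theta(1+e_{k-1})-1$, and for $\theta>0$, the rescaling objective is, up to a constant,
$$\tfrac12\widehat e^{\,2}+\tfrac\kappa2(\widehat e-e_{k-1})^2,\qquad\text{where }\kappa=\frac{\zeta(e_{k-1}^2+\varepsilon^2)}{(1+e_{k-1})^2}\le\frac1{100}.$$
Its stationary point has $\theta>0$, so by convexity it is the global minimizer. Hence $\widehat e_k=\frac\kappa{1+\kappa}e_{k-1}$, which gives $|\widehat e_k|\le|e_{k-1}|/100$ and $|\theta_k-1|\le1$. By (i),
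$$e_k=\tfrac{18}{19}e_{k-1}+\tfrac12(\widehat e_k-\widehat e_{k-1}).$$
For $k=4$ this yields $0\le e_4\le0.13$. For $k\ge5$ it yields $|e_k|\le0.953|e_{k-1}|+0.005|e_{k-2}|$. Since $0.953\cdot0.96+0.005<0.96^2$, the induction is complete.

It follows that $\sum_{k\ge4}|\widehat e_k|\le\frac1{100}\cdot\frac12\cdot25=\frac18$. The first coordinates of $\widehat x_1$ and $\widehat x_3$ are at most $1$, and that of $\widehat x_2$ is $0$. So for every $m\ge2$, the first coordinate of $\widetilde x^1$ is at most $1-\frac7{8m}$, and
$$\Delta(\widetilde x^1)\ge\frac{49}{128m^2}>\frac1{3m^2}.\qquad∎$$
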